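# The Lovász ϑ function and SVMs: a proof without duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Jethava, Martinsson, Bhattacharyya and Dubhashi showed that the Lovász ϑ function of a graph is the smallest value of the one-class SVM over the kernels that fit the graph. Their proof rests on strong duality. We prove the same theorem, for every finite graph, by increasing a single SVM coefficient and applying $2ab\le a^2+b^2$. The argument uses no duality theorem, separating hyperplane or optimality condition, and it never needs an optimal SVM solution. As a supplement, we give a short derivation of their estimates of the SVM value on $G(n,1/2)$ and on its planted variant.

## 1 Introduction

The Lovász ϑ function [12] bounds the independence number of a graph and is usually computed by semidefinite programming. Luz and Schrijver [13] characterized it by convex quadratic programs. Jethava et al. [10] recast this characterization as kernel learning for the one-class SVM. That identity, Theorem 2.1 of [10], is their main theorem and the basis of their algorithms for dense subgraphs.

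One half of the identity is easy: an optimal labelling gives a kernel of SVM value at most ϑ. The work lies in showing that no kernel does better. The earlier arguments I know pass through a duality theorem or through the optimality conditions of an auxiliary problem. This paper shows that the definition of ϑ is enough.

### 1.1 Contributions

**1.** We prove
$$\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}\omega(\mathbf K)$$
for every finite graph, directly from the definitions. Given any SVM coefficients, the definition of ϑ picks out a vertex. Increasing the coefficient of that vertex bounds $\omega(\mathbf K)$ from below in terms of itself, and solving this inequality ends the proof. See Section 2.

**2.** As a supplement, we determine the SVM value up to an additive constant for the random graph kernels of [10]. We cover $G(n,1/2)$ with kernel parameter $\rho=a\sqrt n$ for fixed $a>1$, and a planted independent set of size $2t\sqrt n$ with $\rho=(t+1)\sqrt n$ for fixed $t>1$. See Section 3, on which Section 2 does not depend.

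**Notation** Throughout, $G=(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, $n\ge1$, with adjacency matrix $\mathbf A$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The all-ones vector is $\mathbf e$, the $i$th coordinate vector is $\mathbf e_i$, and $\mathbf J=\mathbf e\mathbf e^\top$. For a positive semidefinite matrix $\mathbf K$, the one-class SVM objective and its value are
$$f(\alpha;\mathbf K)=2\,\mathbf e^\top\alpha-\alpha^\top\mathbf K\alpha,\qquad \omega(\mathbf K)=\sup_{\alpha\ge0}f(\alpha;\mathbf K)\in[0,\infty].$$
The supremum is the maximum written in [10] whenever it is finite.¹ Substituting $\alpha/\lambda$ for $\alpha$ shows that
$$\omega(\lambda\mathbf K)=\omega(\mathbf K)/\lambda\qquad(\lambda>0).\tag{1}$$

## 2 The ϑ function as an optimal SVM value

An *orthogonal labelling* of $G$ is a matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ of unit vectors, in any dimension, such that distinct nonadjacent vertices receive orthogonal vectors. Lovász [12] defined
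$$\vartheta(G)=\min_{\mathbf U}\ \min_{\|\mathbf c\|=1}\ \max_i\ \frac1{(\mathbf c^\top\mathbf u_i)^2},\tag{2}$$
where $\mathbf U$ ranges over the orthogonal labellings and $1/0=\infty$. Let
$$\mathcal K(G)=\{\mathbf K\succeq0:\ K_{ii}=1\text{ for all }i,\ \ K_{ij}=0\text{ for distinct nonadjacent }i,j\}.$$
Positive semidefinite matrices are the same as Gram matrices, so $\mathcal K(G)$ consists exactly of the matrices $\mathbf U^\top\mathbf U$ with $\mathbf U$ an orthogonal labelling.

**Theorem 2.1** ([10, Theorem 2.1]). *For every graph $G$,*
$$\vartheta(G)=\min_{\mathbf K\in\mathcal K(G)}\omega(\mathbf K).$$

*Proof.* Write $\vartheta=\vartheta(G)$. Given a labelling $\mathbf U$ and $\alpha\ge0$, put $\mathbf K=\mathbf U^\top\mathbf U$ and $\mathbf w=\mathbf U\alpha$, so that $f(\alpha;\mathbf K)=2\,\mathbf e^\top\alpha-\|\mathbf w\|^2$.

*Some kernel has $\omega(\mathbf K)\le\vartheta$.* Take $\mathbf U,\mathbf c$ attaining (2), and change the signs of the $\mathbf u_i$ so that $\sqrt\vartheta\,\mathbf c^\top\mathbf u_i\ge1$ for all $i$. For every $\alpha\ge0$,
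$$2\,\mathbf e^\top\alpha\le2\sqrt\vartheta\,\mathbf c^\top\mathbf w\le\vartheta+\|\mathbf w\|^2,$$
that is, $f(\alpha;\mathbf K)\le\vartheta$.

*Every kernel has $\omega(\mathbf K)\ge\vartheta$.* Take any $\mathbf U$ with $\omega(\mathbf K)<\infty$, any $s>0$ and any $\alpha\ge0$. By (2) with $\mathbf c=\mathbf w/\|\mathbf w\|$, some vertex $i$ satisfies
$$2\,\mathbf w^\top\mathbf u_i\le 2\|\mathbf w\|/\sqrt\vartheta\le1+\|\mathbf w\|^2/\vartheta.\tag{3}$$
(If $\mathbf w=0$, every vertex does.) Increasing $\alpha_i$ by $s$ gives
$$\omega(\mathbf K)\ \ge\ f(\alpha+s\mathbf e_i;\mathbf K)\ =\ f(\alpha;\mathbf K)+2s-2s\,\mathbf w^\top\mathbf u_i-s^2\ \ge\ f\big(\alpha;(1+s/\vartheta)\mathbf K\big)+s-s^2.$$
The last expression does not involve $i$. Take its supremum over $\alpha$ and use (1):
$$\omega(\mathbf K)\ \ge\ \frac{\omega(\mathbf K)}{1+s/\vartheta}+s-s^2.$$
This rearranges to $\omega(\mathbf K)\ge(\vartheta+s)(1-s)$. Let $s\to0$. ∎

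**Discussion:** The proof in [10] rewrites the minimization over $\mathbf c$ as a primal SVM and then invokes strong duality. The theorem of Luz and Schrijver [13] is the closest earlier result; it concerns kernels of the form $\mathbf I+\mathbf C/(-\lambda_{\min}(\mathbf C))$, with $\mathbf C$ a weighted adjacency matrix. It was extended to weights and to variants of ϑ by de Carli Silva and Tunçel [4], and studied through gauge duality in [2].

The most elementary alternative I know replaces strong duality by the standard nearest-point description of SVMs (see [3], or [9, Appendix A] for a recent account). That route has four steps:

1. Obtain by compactness the point $\mathbf z$ of $\operatorname{conv}\{\mathbf u_i\}$ nearest the origin.
2. Treat the case $\mathbf z=0$.
3. Derive the optimality conditions $\mathbf z^\top\mathbf u_i\ge\|\mathbf z\|^2$ by perturbing $\mathbf z$.
4. Convert $\mathbf z$ into both a unit vector $\mathbf c$ and a coefficient vector $\alpha$.

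The proof above keeps only a perturbation, and applies it to an arbitrary $\alpha$. The auxiliary problem, the existence of its solution and the conversion all disappear. The only optimizer used is the pair $(\mathbf U,\mathbf c)$ supplied by definition (2).

The perturbation itself is old. Adding a badly aligned vector and expanding the square is the perceptron step, as analysed by Novikoff [14]. Related steps drive the method of Frank and Wolfe [6], and the ties between the perceptron and margin duality are studied in [16]. What is added here is the observation that, by (1) and (3), one such step yields an inequality in $\omega(\mathbf K)$ alone, so no iteration is needed either.

The argument also proves the duality statement that [10] invokes for each fixed labelling. Let
$$\tau=\inf\{\|\mathbf v\|^2:\mathbf v^\top\mathbf u_i\ge1\text{ for all }i\},$$
with $\inf\emptyset=\infty$. For feasible $\mathbf v$, the first half of the proof, with $\mathbf v$ in place of $\sqrt\vartheta\,\mathbf c$, gives $\omega(\mathbf K)\le\|\mathbf v\|^2$. Now let $0<t<\tau$. Every $\mathbf w$ has some $i$ with $\mathbf w^\top\mathbf u_i\le\|\mathbf w\|/\sqrt t$, since otherwise $\mathbf w/\min_i\mathbf w^\top\mathbf u_i$ would be feasible with squared norm below $t$. So the second half, with $t$ in place of $\vartheta$, gives $\omega(\mathbf K)\ge t$. Hence $\omega(\mathbf K)=\tau$.

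## 3 Random and planted graphs: the SVM value up to a constant

Theorems 3.1 and 5.1 of [10] estimate $\omega(\mathbf K)$ on random graphs for the kernel $\mathbf K=\mathbf I+\mathbf A/\rho$. They use approximate KKT points, degree concentration and strong concavity. Here too the optimality conditions can be avoided.

Let $\mathbf R$ be a symmetric matrix with zero diagonal and independent uniform signs above the diagonal. Join $i$ and $j$ when $R_{ij}=1$, and then delete all edges inside a fixed set $S$ of $k$ vertices. The resulting graph is denoted $\bar G(n,1/2,k)$. For $k=0$ it is $G(n,1/2)$.

**Fact 3.1.** *For every fixed $r>2$, we have $\|\mathbf R\|\le r\sqrt n$ with probability $1-e^{-\Omega(n)}$.*

Indeed, $\|\mathbf R\|\le(2+o(1))\sqrt n$ with probability $1-o(1)$ by [7]. By [1], the largest eigenvalue of $\mathbf R$, and likewise of $-\mathbf R$, deviates from its median by more than $x$ with probability at most $4e^{-x^2/32}$.

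**Theorem 3.1.** *Let $G=\bar G(n,1/2,k)$ and $\mathbf K=\mathbf I+\mathbf A/\rho$, where either*

*(a) $k=0$ and $\rho=a\sqrt n$ for a fixed $a>1$, or*

*(b) $k=2t\sqrt n$ and $\rho=(t+1)\sqrt n$ for a fixed $t>1$.*

*Then with probability $1-e^{-\Omega(n)}$ we have $\mathbf K\in\mathcal K(G)$ and*
$$2\rho-O(1)\le\omega(\mathbf K)\le2\rho.$$

*Proof.* Fix $r>2$ so close to $2$ that $r<2a$ in case (a), and $r^2<2(2t+2-r)$ in case (b). Assume that $n$ is large and $\|\mathbf R\|\le r\sqrt n$.

Put $\mathbf M=2\rho\mathbf K-\mathbf J$. It equals $2\rho\mathbf I-\mathbf J$ on $S\times S$ and $(2\rho-1)\mathbf I+\mathbf R$ elsewhere. Write $\mathbf x=\mathbf y+\mathbf z$, with $\mathbf y$ supported on $S$ and $\mathbf z$ supported off $S$. Then
$$\mathbf x^\top\mathbf M\mathbf x\ \ge\ (2\rho-k)\|\mathbf y\|^2-2r\sqrt n\,\|\mathbf y\|\|\mathbf z\|+(2\rho-1-r\sqrt n)\|\mathbf z\|^2.$$
In case (a), $\mathbf y=0$ and the last coefficient is positive. In case (b), $2\rho-k=2\sqrt n$ and the discriminant is negative, by the choice of $r$. Thus $\mathbf M\succeq0$. It follows that $\mathbf K\succeq\mathbf J/(2\rho)\succeq0$, so $\mathbf K\in\mathcal K(G)$.

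For any $\alpha$, put $\sigma=\mathbf e^\top\alpha$. Then
$$f(\alpha;\mathbf K)=2\rho-\frac{(\sigma-2\rho)^2+\alpha^\top\mathbf M\alpha}{2\rho}\ \le\ 2\rho.$$
For the lower bound take $\alpha=(2\rho/n)\mathbf e$, so that $\sigma=2\rho$. Since $\mathbf M\le2\rho\mathbf I+\mathbf R$ entrywise, $\mathbf e^\top\mathbf M\mathbf e\le(2\rho+r\sqrt n)n$. Therefore
$$f(\alpha;\mathbf K)\ge2\rho-\frac{2\rho(2\rho+r\sqrt n)}{n}=2\rho-O(1).\qquad∎$$

**Discussion:** For $k=0$, the matrix $\mathbf M$ is the classical certificate for $\vartheta(G(n,1/2))\le(2+o(1))\sqrt n$; see [8] and [15, Section 2.1]. The journal version [11] of [10] treats the more general model $G(n,p)$, and I claim no priority for the estimates of this section.

Feige and Krauthgamer [5] proved that in case (b), if $t$ is a sufficiently large constant, then $\vartheta(G)=k$ with probability $1-O(1/n)$. Using this input, as [10] does, we obtain for such $t$ and with that probability
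$$\omega(\mathbf K)=2(t+1)\sqrt n-O(1)=\big(1+1/t+o(1)\big)\vartheta(G).$$
This is Theorem 5.1 of [10], with an error of $O(1)$ in place of $O(\log n)$.

Case (a) calls for a correction. Theorem 3.1 of [10] asserts $\omega(\mathbf K)\le\sqrt2\,a\,\vartheta(G)$, and its proof takes $\vartheta(G(n,1/2))$ to be $\sqrt{2n}$. Potechin and Xu [15] have since shown that $\vartheta(G(n,1/2))=(1+o(1))\sqrt n$ with high probability. Their theorem and case (a) give $\omega(\mathbf K)/\vartheta(G)=2a+o(1)$ with high probability. So the constant $\sqrt2\,a$ must be replaced, while the conclusion that the SVM approximates ϑ within a constant factor stands.

## 4 Conclusion

The equivalence between ϑ and one-class kernel learning follows from the definition of ϑ, one coordinate step and the scaling law of the SVM objective. For the random and planted graphs of Section 3, completing a square likewise replaces the analysis of approximate KKT points.

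## Footnotes

¹ If $\omega(\mathbf K)<\infty$, then $m=\min\{\mathbf p^\top\mathbf K\mathbf p:\mathbf p\ge0,\ \mathbf e^\top\mathbf p=1\}$ is positive, since otherwise $f(\lambda\mathbf p;\mathbf K)=2\lambda$ for a minimizer $\mathbf p$. Hence $f(\alpha;\mathbf K)\le2\,\mathbf e^\top\alpha-m(\mathbf e^\top\alpha)^2$, which tends to $-\infty$ as $\alpha\ge0$ grows, and the supremum is attained. No proof above uses this.
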